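# On Clusterings: Split, Repair and Multiway Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Vempala and Vetta rate a clustering by the least conductance $\alpha$ of its clusters and the fraction $\epsilon$ of the edge weight that runs between them. They approximate both parameters within polylogarithmic factors. We show that the loss in $\epsilon$ can be a constant. If a graph has an $(\alpha,\epsilon)$-clustering, then an $(\Omega(\alpha/(\log n\log\log n)),\,1.28\,\epsilon)$-clustering can be found in randomized polynomial time. The infimum of the achievable constants is exactly the approximation threshold of multiway cut. A second algorithm reaches conductance $\Omega(\alpha/\sqrt{\log n})$ at cost $O(\epsilon\sqrt{\log n}\log\log n)$.

## 1 Introduction

A clustering of a similarity graph should have well-connected clusters and little weight between them. Kannan, Vempala and Vetta [11] expressed these two demands by the notion of an $(\alpha,\epsilon)$-clustering. Their main theorem assumes a subroutine that finds a cut of conductance at most $Kx^\nu$ when the minimum is $x$. It says that if an $(\alpha,\epsilon)$-clustering exists, then cutting recursively achieves the quality

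$$\left(\left(\frac{\alpha}{6K\log\frac n\epsilon}\right)^{1/\nu},\ (12K+2)\,\epsilon^\nu\log\frac n\epsilon\right).\tag{1}$$

With the later subroutine of Arora, Rao and Vazirani [3], each parameter loses a factor $O(\sqrt{\log n}\,\log\frac n\epsilon)$. With the spectral subroutine, the cost $\epsilon$ becomes $O(\sqrt\epsilon\log\frac n\epsilon)$.

Subsequent work has taken two directions. The first, expander decomposition, bounds the cost without reference to the best clustering. Improving on Bansal, Jambulapati and Saranurak [4], Anand [1] finds a $(\psi,O(\psi\log n\log\log n))$-clustering of any graph, for any $\psi$. This is excellent when $\epsilon\ge\alpha$. In a graph with pronounced clusters, however, $\epsilon$ is far below $\alpha$, and at cost $O(\epsilon)$ such a bound promises conductance below $\epsilon$. The second direction, due to Oveis Gharan and Trevisan [15] and to Sun, Zhang and Zhou [18], starts from the $k$th eigenvalue or from a gap in the $k$-way expansion. Its guarantees for partitions lose factors polynomial in $k$. We know of no earlier algorithm for general graphs that keeps the cost within a constant factor while losing only a polylogarithmic factor in conductance.

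In this paper we give such an algorithm, with the best possible constant. In section 2 we observe that the cost is at least as hard to approximate as multiway cut, even if an exponential loss in conductance is allowed. In section 3 we prove a converse (theorem 1). Given a $\beta$-approximation for multiway cut and a fixed $\delta>0$, the second coordinate of (1) can be replaced by $(1+\delta)\beta\epsilon$, whatever $K$ and $\nu$ are. The first coordinate becomes $\Omega(\alpha/(K\log n))^{1/\nu}$ (corollary 2).

In section 4 we improve the conductance as well. At cost $1.28\,\epsilon$, the loss in conductance is $O(\log n\log\log n)$ (corollary 4). This is our main guarantee. The loss can be lowered to $O(\sqrt{\log n})$, the best ratio known for conductance itself, with a cost factor of $O(\sqrt{\log n}\log\log n)$ (theorem 5). The weights, the number of clusters and their sizes are arbitrary throughout.

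### 1.1 Splitting and Repairing

A recursive algorithm never revisits a cut, so its errors accumulate over the levels of the recursion. We alternate recursive splitting with a *repair* step, in which every vertex may change clusters for a small fee. Finding the best repair is a multiway cut problem. If no repair helps, the cost is nearly optimal.

The difficulty is that a repair can ruin the conductance of a cluster, and further splitting raises the cost again. We show that the two steps cannot undo each other for long. Both are monotone for one potential, which is the cost plus a truncated entropy term.

Several ingredients are borrowed. Minimum cuts with a fee for changing sides were used for cut improvement by Andersen and Lang [2], and minimum cuts are used in [18] to sharpen $k$-way solutions. Labeling by multiway cut goes back to Boykov, Veksler and Zabih [5]. A local search that splits clusters and moves vertices appears in [15]. Entropy is the usual way to account for recursive cuts (see [4]). What is new here is the use of one potential to control both steps, and the resulting equivalence with multiway cut.

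## 2 What Cost is Achievable?

The input is a graph $G$ on a set $V$ of $n\ge2$ vertices, with symmetric nonnegative weights $a_{uv}$. Loops are allowed, and we scale rational weights to be integers. Put $a(v)=\sum_u a_{uv}$, which we assume positive, and $a(S)=\sum_{v\in S}a(v)$. For disjoint sets, $w(S,T)$ is the weight of the edges between them. The *conductance* of a cluster $U$ is

$$\phi(U)=\min_{\emptyset\ne S\subsetneq U}\frac{w(S,U\setminus S)}{\min(a(S),a(U\setminus S))},$$

and singletons have conductance 1. The *cost* $w(Q)$ of a partition $Q$ is the weight of the edges joining different clusters. Logarithms are to base 2, and we write

$$\ell=\lceil\log n\rceil,\qquad \kappa=\lceil\log\log 4n\rceil .$$

**Definition 1** ([11]). *A partition $Q$ of $V$ is an $(\alpha,\epsilon)$-clustering if $\phi(U)\ge\alpha$ for all $U\in Q$ and $w(Q)\le\epsilon\,a(V)/2$.*

**Problem 1.** *Given $G$ and $0<\alpha\le1$, find a cheapest partition into clusters of conductance at least $\alpha$.*

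Call the optimal cost $\mathrm{OPT}$. An algorithm has *conductance loss* $L$ and *cost factor* $\gamma$ if its clusters have conductance at least $\alpha/L$ and its cost is at most $\gamma\,\mathrm{OPT}$.

Each of these two numbers is limited by a classical problem. In *multiway cut* we are given a weighted graph with terminals, and we seek a cheapest partition with exactly one terminal in each part. It has a 2-approximation and is APX-hard [9].

**Observation 1.** *A polynomial-time algorithm with conductance loss $2^n$ and cost factor $\gamma$ yields a $\gamma$-approximation for multiway cut.*

**Proof.** We may assume that the multiway cut instance is connected and has integer weights. Let $T$ be the sum of its weighted degrees. Add a loop of weight $2^nT^2+1$ at each terminal, and set $\alpha=1/T$.

The parts of an optimal multiway cut are connected, since a component without a terminal could be moved to an adjacent part at a saving. Any cut of a part therefore has weight at least 1, and its side $S$ without the terminal has $a(S)\le T$. So every part has conductance at least $\alpha$, and $\mathrm{OPT}$ is at most the multiway cut optimum.

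On the other hand, a cluster containing two terminals has conductance less than $T/(2^nT^2)=\alpha/2^n$. Hence the algorithm separates the terminals. Merging each cluster that has no terminal into one that does cannot raise the cost. $\square$

**Observation 2.** *An algorithm with conductance loss $L$ and any finite cost factor distinguishes $\phi(V)\ge\alpha$ from $\phi(V)<\alpha/L$.*

Indeed, in the first case $G$ is connected and $\mathrm{OPT}=0$, so the output is $\{V\}$. In the second case it cannot be.

## 3 Approximation Algorithms

We first describe the splitting step. It may pay more for a cut that is very unbalanced. For $S\subset U$ with $0<a(S)\le a(U)/2$, let

$$h(S,U)=\log\min\left\{n,\frac{a(U)}{a(S)}\right\}\ \ge 1.$$

**Definition 2.** *Such a cut $(S,U\setminus S)$ is $\theta$-cheap if $w(S,U\setminus S)\le\theta\,a(S)\,h(S,U)$. For $0<\psi\le1$, a $(\theta,\psi)$-splitter is a procedure that, given $U$ with $|U|\ge2$, either returns a $\theta$-cheap cut of $U$ or accepts $U$. It accepts only if $\phi(U)\ge\psi$.*

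Next we describe the repair. Fix $0<\delta\le1$ and set

$$\lambda=\frac{\delta\alpha}{16},\qquad\theta=\frac{\lambda}{10\,\ell}.$$

A *relabeling* of a partition $Q$ is a map $f:V\to Q$. Its nonempty fibers form a partition $Q_f$, and it *moves* the set $M_f=\{v:v\notin f(v)\}$. Its price is

$$J(f)=w(Q_f)+\lambda\,a(M_f).$$

For each $U\in Q$, add to $G$ a terminal joined to every $v\in U$ by an edge of weight $\lambda a(v)$. Multiway cuts of this graph correspond to relabelings, and the cut corresponding to $f$ has weight $J(f)$. Thus a $\beta$-approximation for multiway cut minimizes $J$ within a factor $\beta$. We may assume $\beta\le2$.

```
Split-and-Repair Algorithm
Start with Q = {V} and repeat the following round.
Split:  Refine Q with the splitter until every cluster
        is a singleton or is accepted.
Repair: Find a relabeling f of Q whose price is within
        a factor β of the minimum.
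        If J(f) ≥ (1 − δ/4) w(Q), output Q and stop.
        Otherwise replace Q by Q_f.
```

**Theorem 1.** *If $G$ has an $(\alpha,\epsilon)$-clustering, then the split-and-repair algorithm, run with a $(\theta,\psi)$-splitter, finds a*

$$\big(\psi,\ (1+\delta)\beta\epsilon\big)\text{-clustering.}$$

*It stops after $O(N\log(N a(V)))$ rounds, where $N=(1+\lambda/\psi)/\delta$.*

**Proof.** The output comes directly after a splitting step, so its clusters have conductance at least $\psi$. We must bound its cost and the number of rounds. Both bounds use the following claim, whose underlying inequality also occurs in the proof of (1) in [11].

**Claim 1.** Let $P$ be a partition whose clusters have conductance at least $\sigma>0$, and let $Q$ be any partition. Then $Q$ has a relabeling $f$ that is constant on each cluster of $P$ and satisfies $a(M_f)\le 2w(Q)/\sigma$.

To prove the claim, map all of $C\in P$ to a cluster $U\in Q$ that maximizes $a(C\cap U)$. Every other $U'\in Q$ has $a(C\cap U')\le a(C)/2$, and so

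$$\sigma\,a(C\cap U')\le w(C\cap U',C\setminus U').$$

Sum over all such pairs $C,U'$. The left sides add up to $\sigma a(M_f)$. The right sides count only edges cut by $Q$, each at most twice. This proves the claim.

Now let $Q$ be the output, and apply Claim 1 with $P$ an optimal solution of Problem 1. The relabeled partition is a coarsening of $P$, so it costs at most $\mathrm{OPT}$. The minimum price is therefore at most $\mathrm{OPT}+2\lambda w(Q)/\alpha$. By the stopping rule,

$$\Big(1-\frac\delta4\Big)w(Q)\le\beta\Big(\mathrm{OPT}+\frac{2\lambda}{\alpha}w(Q)\Big)\le\beta\,\mathrm{OPT}+\frac\delta4\,w(Q).$$

Hence $w(Q)\le\beta\,\mathrm{OPT}/(1-\delta/2)\le(1+\delta)\beta\,\mathrm{OPT}$, as required.

To bound the number of rounds, define

$$\Phi(Q)=\sum_{U\in Q}\sum_{v\in U}a(v)\log\min\left\{2n^2,\frac{a(U)}{a(v)}\right\}.$$

The term of $v$ lies between $0$ and $3\ell\,a(v)$. The truncation at $2n^2$ is what keeps the range of the weights out of the quality guarantee.

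**Claim 2.**

i) Merging clusters does not decrease $\Phi$.

ii) Splitting $U$ into $S$ and $U\setminus S$, where $a(S)\le a(U)/2$, decreases $\Phi$ by at least $\frac12a(S)h(S,U)$.

iii) Every relabeling $f$ of $Q$ satisfies $\Phi(Q_f)\le\Phi(Q)+5\ell\,a(M_f)$.

Part (i) holds term by term.

In (ii), no term increases. The vertices $v\in S$ with $a(v)\ge a(S)/(2n)$ carry at least half of $a(S)$. For each of them the new logarithm is $\log(a(S)/a(v))$, so the logarithm falls by

$$\log\min\left\{\frac{2n^2a(v)}{a(S)},\frac{a(U)}{a(S)}\right\}\ge h(S,U).$$

In (iii), the terms of the moved vertices rise by at most $3\ell\,a(M_f)$ in total. For $U\in Q$, let $m_U=a(f^{-1}(U)\setminus U)$ be the weight moved into $U$. The logarithm of a vertex that stays in $U$ rises by at most $\log(1+m_U/a(U))\le2m_U/a(U)$. Together these vertices add at most $2m_U$. As $\sum_Um_U=a(M_f)$ and $3\ell+2\le5\ell$, the claim follows.

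Consider the potential

$$F(Q)=w(Q)+2\theta\,\Phi(Q).$$

By (ii), a $\theta$-cheap cut does not increase $F$. By (iii) and the identity $10\theta\ell=\lambda$, a relabeling satisfies

$$F(Q_f)\le w(Q_f)+2\theta\Phi(Q)+\lambda a(M_f)=F(Q)-w(Q)+J(f).$$

Suppose that the algorithm does not stop in its first $2r+1$ rounds, where $r\ge1$. Let $Q_i$ be the partition after the splitting step of round $i$, and let $w_i=w(Q_i)$. For $i\le 2r+1$, the stopping rule shows that $w_i>0$, so $w_i\ge1$, and that

$$F(Q_{i+1})\le F(Q_i)-\frac\delta4\,w_i.\tag{2}$$

This already proves termination. For a polynomial bound, we show that $F$ cannot fall far between two partitions of small cost.

Let $i<j\le2r+1$. The clusters of $Q_i$ have conductance at least $\psi$. By Claim 1, moving weight at most $2w_j/\psi$ turns $Q_j$ into a coarsening of $Q_i$. Parts (i) and (iii) of Claim 2 then give $\Phi(Q_i)\le\Phi(Q_j)+10\ell w_j/\psi$. Put $b=1+2\lambda/\psi$. Using (2), we obtain

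$$\frac\delta4\sum_{i\le k<j}w_k\le F(Q_i)-F(Q_j)\le w_i+\frac{2\lambda}{\psi}w_j\le b\,(w_i+w_j).\tag{3}$$

Let $s_q$ be the sum of the $w_k$ with $|k-(r+1)|\le q$. For $1\le q\le r$, take $i=r+1-q$ and $j=r+1+q$ in (3). This gives

$$\frac\delta4\,s_{q-1}\le b\,(s_q-s_{q-1})\le b\,a(V).$$

Since $s_0\ge1$, it follows that

$$\Big(1+\frac{\delta}{4b}\Big)^{r-1}\le s_{r-1}\le\frac{4b\,a(V)}{\delta}.$$

As $b/\delta\le2N$, we have $r=O(N\log(Na(V)))$. $\square$

Let $\mathcal A$ be a subroutine as in (1): in any cluster $U$ it finds a cut of conductance at most $K\phi(U)^\nu$, where $K\ge1$ and $0<\nu\le1$. Return its cut if the conductance is at most $\theta$, and accept $U$ otherwise. Since $h\ge1$, this is a $(\theta,(\theta/K)^{1/\nu})$-splitter.

**Corollary 2.** *If $G$ has an $(\alpha,\epsilon)$-clustering, then the split-and-repair algorithm, run with $\mathcal A$, finds a clustering of quality*

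$$\left(\left(\frac{\delta\alpha}{160K\lceil\log n\rceil}\right)^{1/\nu},\ (1+\delta)\beta\epsilon\right).\quad\square$$

For example, by Cheeger's inequality the sweep of the second eigenvector has $K=2$ and $\nu=1/2$. Spectral splitting with repairs thus gives conductance $\Omega(\alpha^2/\log^2n)$ at cost $O(\epsilon)$, where (1) gives cost $O(\sqrt\epsilon\log\frac n\epsilon)$.

A round consists of fewer than $2n$ calls to the splitter and one multiway cut computation. The number of rounds in corollary 2 is polynomial in the input size and $1/\psi$. When $\nu=1$ we have $N=O(K\ell/\delta)$, independently of $\alpha$. If a subroutine is randomized, we repeat it and keep its best answer, and the conclusions hold with high probability.

The algorithm does not need to know $\epsilon$. If $\epsilon$ is given instead of $\alpha$, try $\alpha=1,\frac12,\frac14,\ldots$ and return the first output that meets the cost bound. This loses at most a factor 2 in $\alpha$. The search ends once $\alpha\le1/a(V)$, because the connected components then show that $\mathrm{OPT}=0$.

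## 4 Performance Guarantees from Region Growing

Corollary 2 makes no use of the factor $h(S,U)$. Here we exploit it to improve the conductance.

### 4.1 The best possible cost

The next theorem is a version of Anand's fine-grained flow-cut gap [1, Theorem 1.5], which builds on Leighton and Rao [12] and on Seymour [17]. We need it for arbitrary weights and with the truncated logarithm $h$, so we give a proof. The idea of removing heavy balls first is Anand's.

**Theorem 3.** *For every rational $0<\psi\le1$ there is a polynomial-time $(384\kappa\psi,\psi)$-splitter.*

We first draw the consequence. Take $\psi=\theta/(384\kappa)$ in theorem 1. Then $N=O(\kappa\ell/\delta)$, so the running time is polynomial in the input size and $1/\delta$.

**Corollary 4.** *Suppose that multiway cut has a polynomial-time $\beta$-approximation. If $G$ has an $(\alpha,\epsilon)$-clustering, then in time polynomial in the input size and $1/\delta$ one can find an*

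$$\left(\Omega\Big(\frac{\delta\,\alpha}{\log n\,\log\log n}\Big),\ (1+\delta)\beta\epsilon\right)\text{-clustering.}\quad\square$$

Brakensiek, Huang, Potechin and Zwick [6, Theorem 1.1] give a polynomial-time $1.2787$-approximation for multiway cut with any number of terminals. Repetition yields $\beta=1.279$ with high probability, and $\delta=1/2000$ then gives cost at most $1.28\,\epsilon$.

More generally, let $\beta^*$ be the infimum of the ratios achievable for multiway cut in polynomial time. By corollary 4, every cost factor above $\beta^*$ is achievable with conductance loss $O(\log n\log\log n)$. By observation 1, no factor below $\beta^*$ is achievable even with loss $2^n$. Under the Unique Games Conjecture, for which a proof was recently announced [14], every ratio below $1.2325$ is NP-hard [7, 13].

**Proof (of Theorem 3).** Let $A=a(U)$. By linear programming, find a semimetric $d$ on $U$ that minimizes

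$$D=\sum_{\{u,v\}\subseteq U}a_{uv}\,d(u,v)\qquad\text{subject to}\qquad\sum_{u\in U}\sum_{v\in U}a(u)a(v)\,d(u,v)=A^2 .$$

A cut with lighter side $S$ gives a feasible solution, in which separated pairs are at distance $A^2/(2a(S)a(U\setminus S))\le A/a(S)$. Hence $D\le A\,\phi(U)$, and we accept $U$ if $D\ge\psi A$. From now on assume $D<\psi A$.

Suppose first that some ball $B$ of radius $1/4$ has $a(B)>A/2$. Let $g(v)=d(v,B)$. As $d(u,v)\le g(u)+g(v)+1/2$, the constraint gives $\sum_va(v)g(v)\ge A/4$. The sets $S_r=\{v:g(v)>r\}$, for $r\ge0$, avoid $B$ and satisfy

$$\int_0^\infty w(S_r,U\setminus S_r)\,dr\le D<4\psi\int_0^\infty a(S_r)\,dr.$$

So some nonempty $S_r$ gives a $4\psi$-cheap cut, which we return.

Suppose now that every ball of radius $1/4$ has weight at most $A/2$. Define

$$p(v)=\psi a(v)+\frac{\psi A}{n}+\sum_{u\in U}a_{uv}\,d(u,v),\qquad \Pi=4\psi A,$$

so that $p(U)\le\Pi$. We carve $U$ into balls. Let $R$ be the set of vertices not yet removed, let $B(x,r)=\{v\in R:d(x,v)\le r\}$, and put $r_j=(\kappa-j)/(4\kappa)$. There are $\kappa$ phases. Phase $j=1,\ldots,\kappa$ continues as long as some $x\in R$ satisfies

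$$p(B(x,r_j))\ge2^{-2^j}\,\Pi.\tag{4}$$

Given such an $x$, divide $[r_j,r_{j-1}]$ into $2^j$ intervals of length $2^{-j}/(4\kappa)$. Since $p(U)\le\Pi$, one of these intervals, say $[r,r']$, has $p(B(x,r'))\le2p(B(x,r))$. An edge $uv$ within $R$ leaves $B(x,s)$ for a set of radii $s\in[r,r']$ of measure at most $d(u,v)$, and only if it has an end in $B(x,r')$. Therefore

$$\int_r^{r'}w\big(B(x,s),R\setminus B(x,s)\big)\,ds\le p(B(x,r')).$$

Consequently some $B=B(x,s)$ with $s\in[r,r']$ satisfies

$$w(B,R\setminus B)\le8\kappa\,2^j\,p(B).\tag{5}$$

We remove $B$ from $R$ and set $j(B)=j$. Every vertex has $p(v)\ge\Pi/(4n)\ge2^{-2^\kappa}\Pi$, so $R$ is empty after phase $\kappa$.

Each removed ball $B$ has radius at most $1/4$, and so $a(B)\le A/2$. If $j=j(B)\ge2$, then its center failed (4) at the end of phase $j-1$, and $R$ has only shrunk since. Thus

$$2^{-2^{j-1}}\Pi>p(B)\ge\frac\Pi4\max\left\{\frac{a(B)}A,\frac1n\right\}=2^{-h(B,U)-2}\,\Pi .$$

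Since $h\ge1$, this gives $2^{j(B)}\le6h(B,U)$. The same bound is immediate when $j(B)=1$.

An edge between two balls is counted in (5) for the earlier ball, whose phase number is no larger than that of the later one. Hence

$$\sum_B2^{-j(B)}w(B,U\setminus B)\le16\kappa\sum_Bp(B)\le64\kappa\psi\sum_Ba(B).$$

So some ball has

$$w(B,U\setminus B)\le64\kappa\psi\,2^{j(B)}a(B)\le384\kappa\psi\,a(B)\,h(B,U),$$

and we return its cut. There are at most $n$ balls, each search over a radius involves at most $n$ distinct sets, and $2^\kappa=O(\log n)$. The procedure therefore takes polynomial time. $\square$

### 4.2 When higher conductance is required

We now allow a larger cost in return for better clusters. The algorithm below removes one set at a time by minimum cut computations, in the spirit of the isolating cuts of [9]. It then trims each set to a well-connected core, much as Saranurak and Wang [16] do. Only the trimmed vertices pay for recursive splitting.

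**Theorem 5.** *Let $1\le t\le\kappa\ell$. If $G$ has an $(\alpha,\epsilon)$-clustering, then in polynomial time, with calls to $\mathcal A$, one can find a clustering of quality*

$$\left(\min\left\{\Big(\frac{\alpha}{64K}\Big)^{1/\nu},\ \frac{t\,\alpha}{384\,\kappa\ell}\right\},\ 776\,t\,\epsilon\right).$$

Conductance has a polynomial-time $O(\sqrt{\log n})$-approximation [3]. (The same ratio holds for sparsest cut with arbitrary capacities and demands [8], which covers all weights.) With this subroutine, every $1\le t\le\kappa\sqrt\ell$ gives conductance loss $O(t^{-1}\log n\log\log n)$ and cost factor $O(t)$. At the top of this range we obtain an

$$\left(\Omega\Big(\frac{\alpha}{\sqrt{\log n}}\Big),\ O\big(\epsilon\sqrt{\log n}\,\log\log n\big)\right)\text{-clustering.}$$

By observation 2, an asymptotically smaller conductance loss would improve the best known approximation of conductance.

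**Proof.** Let $\mu=\alpha/8$. For $X\subseteq R\subseteq V$, write $\partial_RX=w(X,R\setminus X)$. Call $X$ *stable in $R$* if

$$\partial_RX\le\partial_RY+\mu\,a(X\triangle Y)\qquad\text{for all }Y\subseteq R.$$

The set $R$ itself is stable. For any $S\subseteq R$, one minimum cut computation finds a set $X\subseteq R$ minimizing $\partial_RX+\mu\,a(X\triangle S)$. This $X$ is stable, by the triangle inequality for $a(\cdot\triangle\cdot)$.

Given a nonempty $R$, we first find a stable set $X$ and a nonempty core $Z\subseteq X$ such that

$$\phi(Z)\ge\Big(\frac{\alpha}{64K}\Big)^{1/\nu}\qquad\text{and}\qquad\partial_RZ+\frac\mu4\,a(X\setminus Z)\le\partial_RX.\tag{6}$$

Start with $X=Z=R$. As long as $|Z|\ge2$ and $\mathcal A$ finds a cut of $Z$ whose lighter side $S$ has $w(S,Z\setminus S)\le\mu\,a(S)/8$, do one of the following.

i) If $\partial_RS>\mu\,a(S)/2$, delete $S$ from $Z$. This preserves the second inequality of (6), because
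$$\partial_R(Z\setminus S)=\partial_RZ-\partial_RS+2w(S,Z\setminus S)\le\partial_RZ-\frac\mu4\,a(S).$$

ii) Otherwise, let $X'$ minimize $\partial_RX'+\mu\,a(X'\triangle S)$. Comparison with $S$ gives $a(X'\triangle S)\le a(S)/2$. So $X'$ is nonempty and $a(X')\le\frac32a(S)\le\frac34a(X)$. Restart with $X=Z=X'$, for which the second inequality of (6) is an equality.

There are $O(\log a(V))$ restarts, with fewer than $n$ deletions between two of them. At the end, either $Z$ is a singleton or $K\phi(Z)^\nu>\mu/8=\alpha/64$. So (6) holds.

Apply this procedure to $R_1=V$ to get $X_1$ and $Z_1$, then to $R_2=R_1\setminus X_1$, and so on until no vertex is left. The sets $X_i$ form a partition $Q$ of cost $W=\sum_i\partial_{R_i}X_i$.

We claim that $W\le4\,\mathrm{OPT}$. Let $f$ be the relabeling of $Q$ that Claim 1 provides for an optimal solution of Problem 1, and let $Y_i=f^{-1}(X_i)$. Each $Y_i$ is a union of optimal clusters, so $\sum_iw(Y_i,V\setminus Y_i)\le2\,\mathrm{OPT}$. Also $\sum_ia(X_i\triangle Y_i)=2a(M_f)\le4W/\alpha$. Testing the stability of $X_i$ against $Y_i\cap R_i$ and summing, we get

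$$W\le\sum_i\Big(w(Y_i,V\setminus Y_i)+\mu\,a(X_i\triangle Y_i)\Big)\le2\,\mathrm{OPT}+\frac W2,$$

which proves the claim.

Make each core $Z_i$ a cluster. By (6), separating the cores from the sets $X_i\setminus Z_i$ costs at most $W$, and

$$\sum_ia(X_i\setminus Z_i)\le\frac{4W}{\mu}=\frac{32W}{\alpha}.$$

Finally, split each nonempty $X_i\setminus Z_i$ recursively, using theorem 3 with $\psi=t\alpha/(384\kappa\ell)$. The resulting clusters have conductance at least $\psi$, and all the cuts are $(t\alpha/\ell)$-cheap. By Claim 2(ii), each cut weighs at most $2t\alpha/\ell$ times the decrease it causes in $\Phi$. Only the terms of the vertices outside the cores change, and these initially add up to at most $3\ell\cdot32W/\alpha$. The cuts therefore cost at most $192\,tW$ altogether.

The total cost is at most $(2+192t)W\le776\,t\,\mathrm{OPT}$. $\square$

## 5 Conclusion

The two criteria now stand as follows.

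- **Cost.** Once a conductance loss of $O(\log n\log\log n)$ is allowed, the cost has the same approximation threshold as multiway cut.
- **Conductance.** The loss can be made $O(\sqrt{\log n})$, matching the best ratio known for a single cut, with a cost factor of $O(\sqrt{\log n}\log\log n)$.

We have not shown that the conductance in corollary 4 is optimal. In particular, we do not know whether loss $O(\sqrt{\log n})$ and a constant cost factor can be had together. Any better splitter would improve corollary 4 directly through theorem 1.

As for speed, suppose that the weights are polynomially bounded, $\delta$ is fixed and $\theta/\psi$ is polylogarithmic. Then the split-and-repair algorithm makes only polylogarithmically many rounds, each consisting of one recursive decomposition and one multiway cut computation. Fast sparse-cut routines with balance guarantees, such as that of [10], are natural choices for the splitting step.
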